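# A Short Proof of the Achievability Theorem for Two-Server Weakly-Private Information Retrieval With a Bernoulli Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A weakly-private information retrieval (WPIR) scheme lets the servers learn something about which file is requested, in return for cheaper retrieval. Lin *et al.* determined the rate, upload cost, access complexity, and two leakage measures of one such scheme. Their setting has two noncolluding replicated servers, a uniformly distributed file index, and a random strategy of independent Bernoulli bits. We give a short, self-contained proof of their theorem. The two queries are the ends of a random edge of the hypercube, and each vertex can be sent to only one of the servers. All five quantities can therefore be read off from the edge, with no separate treatment of the servers. The argument also puts the access complexity in closed form. The other four theorems of their paper are then proved in a few lines each.

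## I. Introduction

Private information retrieval (PIR) goes back to Chor *et al.* [1], who showed how a user can fetch a file from replicated servers while hiding its index from each of them. Sun and Jafar found the best possible download rate [2]. Tian *et al.* later attained that rate with a scheme that has very short files and queries [3].

Several works give up some privacy to lower the cost. Toledo *et al.* [4] and Samy *et al.* [5] measure the loss through differential privacy. Lin *et al.* [6] introduced WPIR, where it is measured by mutual information (MI) or by worst-case information leakage (WIL) [7]. Their Scheme 1 runs the scheme of [3] with a biased random strategy. Later papers optimize the bias [8]–[10] or start from the scheme of [2] instead [11].

This note concerns [6, Thm. 2], which gives the exact performance of Scheme 1 for two servers and a Bernoulli strategy. We regard it as the main theorem of [6], since that scheme performs best in the comparison made there. It is stated without proof in [6] and reappears in the journal version [8, Thm. 3].

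Our proof ignores which server receives which query. We ask only whether a given word is sent at all, and this happens exactly when deleting the requested coordinate from the word leaves the random strategy. Viewing a pair of queries as an edge of the hypercube is an old idea. It is implicit in [1] and is used for locally decodable codes in [12]. The closest calculation that we know of is that of Qian *et al.* [9], for a time-shared version of the scheme. The schemes and theorems below are due to [6], and our contribution is the way they are derived.

Section II fixes the model, and Section III treats partitioning. Section IV contains the main proof, which depends only on the definitions. Section V covers Scheme 2, and Section VI says what has been simplified. Theorems are numbered as in [6].

## II. Preliminaries

### A. Notation

We write $[a]=\{1,\dots,a\}$ and $[a:b]=\{a,\dots,b\}$. A word $\boldsymbol x$ has Hamming weight $|\boldsymbol x|$, and $\boldsymbol x_{-m}$ is $\boldsymbol x$ with its $m$-th coordinate deleted. The $m$-th unit vector is $\boldsymbol e_m$, and $\oplus$ is addition modulo 2. Logarithms are binary, $\mathsf H_{\mathrm b}$ is the binary entropy function, $0\log 0=0$, and $0^0=1$. The number of files, called $\mathsf M$ in [6], is $K$ here.

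### B. System Model

Each of $n$ noncolluding servers holds the same independent files $X^{(1)},\dots,X^{(K)}$, each uniform on $\mathrm{GF}(q)^\beta$. The requested index $M$ is uniform on $[K]$. The user draws a *random strategy* $\boldsymbol S$, and $M$, $\boldsymbol S$, and the files are independent.

In a $(K,n)$ *information retrieval (IR) scheme*, server $l$ receives a query $\boldsymbol Q_l$ that is a function of $(M,\boldsymbol S)$. It returns an answer $A_l$ that is a function of $\boldsymbol Q_l$ and the files. The index, the queries, and the answers must together determine $X^{(M)}$.

### C. Metrics of Information Leakage

The MI leakage and the WIL are

$$
\rho^{(\mathsf{MI})}=\frac1n\sum_{l=1}^n \mathsf I(M;\boldsymbol Q_l),\qquad
\rho^{(\mathsf{WIL})}=\log K-\min_{l,\boldsymbol x}\mathsf H(M\mid \boldsymbol Q_l=\boldsymbol x),
$$

where the minimum runs over events of positive probability.

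### D. Rate, Upload Cost, and Access Complexity

The download cost $\mathsf D$ is the expected total number of symbols returned, and the rate is $\mathsf R=\beta/\mathsf D$. The upload cost is $\mathsf U=\sum_l\mathsf H(\boldsymbol Q_l)$. The access complexity $\Delta$ is the expected total number of stored symbols that the servers read. A scheme *achieves* the values that these quantities take on it.

## III. Partition WPIR Scheme

Let $K=\eta k$, and divide the files into $\eta$ blocks of size $k$. Write $M=(J,\tilde M)$, where $J$ is the block and $\tilde M$ is the position within it. The *partition scheme* runs a given $(k,n)$ IR scheme on block $J$ and appends $J$ to each query, so that $\boldsymbol Q_l=(\tilde{\boldsymbol Q}_l,J)$.

**Theorem 1** ([6]). *If the given scheme achieves $(\tilde{\mathsf R},\tilde{\mathsf U},\tilde\Delta,\tilde\rho)$ under either leakage metric, then the partition scheme achieves $(\tilde{\mathsf R},\ \tilde{\mathsf U}+n\log\eta,\ \tilde\Delta,\ \tilde\rho+\log\eta)$ under the same metric.*

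*Proof:* Decoding, download, and access are those of the given scheme. The block $J$ is uniform and independent of $(\tilde M,\tilde{\boldsymbol Q}_l)$. Hence each query gains $\log\eta$ bits of entropy, and

$$\mathsf H\bigl(M\mid \boldsymbol Q_l=(\boldsymbol x,j)\bigr)=\mathsf H(\tilde M\mid\tilde{\boldsymbol Q}_l=\boldsymbol x).$$

Since $\mathsf H(M)=\mathsf H(\tilde M)+\log\eta$, both leakages grow by $\log\eta$. ∎

## IV. $(K,2)$ Scheme 1

Here $\beta=1$ and $\boldsymbol S\in\{0,1\}^{K-1}$.

*1) Query Generation:* The user inserts one bit into $\boldsymbol S$ at position $M$, in both possible ways. The resulting word of even weight goes to server 1, and the word of odd weight goes to server 2.

*2) Answer Construction:* A server that receives $\boldsymbol x$ reads $|\boldsymbol x|$ symbols and returns the single symbol $\sum_j x_jX^{(j)}$. If $\boldsymbol x=\boldsymbol 0$, it returns nothing, and the user takes the answer to be $0$.

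The queries are thus the two ends of an edge of the cube $\{0,1\}^K$ in direction $M$. We say that a word $\boldsymbol x$ *is sent* if $\boldsymbol x\in\{\boldsymbol Q_1,\boldsymbol Q_2\}$.

**Example 1.** Let $K=2$ and $\Pr[\boldsymbol S=1]=p$. The two edges of the square at $00$ have probability $(1-p)/2$ each, and the two edges at $11$ have probability $p/2$ each. Adding the edges at each vertex shows that $00,01,10,11$ are sent with probabilities $1-p,\frac12,\frac12,p$. Given that a vertex is sent, $M$ is distributed in proportion to the two edges there. So $00$ and $11$ reveal nothing, while $01$ and $10$ each leave entropy $\mathsf H_{\mathrm b}(p)$.

### A. Scheme 1 With a Bernoulli Strategy

Put $a_j=p^j(1-p)^{K-1-j}$ for $j\in[0:K-1]$, put $a_{-1}=a_K=0$, and define

$$
f(w,p)=\frac{(K-w)\,a_w+w\,a_{w-1}}{K},\qquad w\in[0:K].
$$

When $f(w,p)>0$, let $M_w$ be the random variable on $[K]$ that takes each of the first $K-w$ values with probability $a_w/(Kf(w,p))$ and each of the last $w$ values with probability $a_{w-1}/(Kf(w,p))$.

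**Theorem 2** ([6]). *Let $0\le p\le\frac12$, and let the entries of $\boldsymbol S$ be independent Bernoulli$(p)$ bits. Then Scheme 1 is a $(K,2)$ IR scheme, and it achieves*

$$
\begin{aligned}
\mathsf R_1&=\bigl(2-(1-p)^{K-1}\bigr)^{-1},\\
\mathsf U_1&=-\sum_{w=0}^K\binom Kw f(w,p)\log f(w,p),\\
\Delta_1&=\sum_{w=0}^K w\binom Kw f(w,p)\;=\;1+2(K-1)p,\\
\rho_1^{(\mathsf{MI})}&=\mathsf U_1/2-(K-1)\mathsf H_{\mathrm b}(p),\\
\rho_1^{(\mathsf{WIL})}&=\log K-\min_{w}\mathsf H(M_w).
\end{aligned}
$$

The minimum is over those $w\in[0:K]$ for which $M_w$ is defined, which is all of them unless $p=0$. The second expression for $\Delta_1$ is not in [6].

*Proof:* By construction,

$$
\boldsymbol x\text{ is sent}\iff \boldsymbol S=\boldsymbol x_{-M}. \tag{1}
$$

For $\boldsymbol x$ of weight $w$, the probability that $M=m$ and $\boldsymbol x$ is sent is therefore $a_{w-x_m}/K$. So $\boldsymbol x$ is sent with probability $f(w,p)$, and given this event, $M$ is distributed as $M_w$ up to relabeling.

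A word can go to only one server. The events "$\boldsymbol x$ is sent" thus list every possible event $\{\boldsymbol Q_l=\boldsymbol x\}$ exactly once. Summing $-f\log f$ and $wf$ over the cube gives $\mathsf U_1$ and $\Delta_1$, and minimizing $\mathsf H(M_w)$ gives $\rho_1^{(\mathsf{WIL})}$.

The two queries differ only at position $M$, so

$$
A_1-A_2=\pm X^{(M)},\qquad |\boldsymbol Q_1|+|\boldsymbol Q_2|=1+2|\boldsymbol S|. \tag{2}
$$

The first identity recovers the file, the sign being known from the queries. The second gives $\Delta_1=1+2(K-1)p$. Two symbols are downloaded unless $\boldsymbol 0$ is sent, so $\mathsf D=2-f(0,p)=2-(1-p)^{K-1}$.

Finally, given $M$, either query and $\boldsymbol S$ determine each other. Hence $\mathsf H(\boldsymbol Q_l\mid M)=\mathsf H(\boldsymbol S)$, and

$$
\rho^{(\mathsf{MI})}=\mathsf U/2-\mathsf H(\boldsymbol S), \tag{3}
$$

where $\mathsf H(\boldsymbol S)=(K-1)\mathsf H_{\mathrm b}(p)$. ∎

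### B. Partition Scheme 1

Let $K=\eta k$ as in Section III. *Partition Scheme 1* forms the queries of the $(k,2)$ Scheme 1 on the block that contains $M$ and fills all other coordinates with zeros. The servers answer as in Scheme 1.

**Theorem 3** ([6]). *If $\boldsymbol S$ is uniform on $\{0,1\}^{k-1}$, then partition Scheme 1 achieves*

$$
\begin{gathered}
\mathsf R=\bigl(1+\tfrac12+\dots+\tfrac1{2^{k-1}}\bigr)^{-1},\qquad
\mathsf U=2(k-1+\log\eta)-2^{1-k}\log\eta,\qquad \Delta=k,\\
\rho^{(\mathsf{MI})}=(1-2^{-k})\log\eta,\qquad \rho^{(\mathsf{WIL})}=\log\eta .
\end{gathered}
$$

*Proof:* Zero padding does not affect decoding, download, or access. Theorem 2 with $k$ files and $p=\frac12$ thus gives $\mathsf D=2-2^{1-k}$ and $\Delta=k$.

By (1) applied within a block, $\Pr[\boldsymbol x\text{ is sent}\mid M=m]$ is $2^{1-k}$ if $\boldsymbol x$ vanishes outside the block of $m$, and is $0$ otherwise. As before, a word can go to only one server. So the zero query leaves $M$ uniform on $[K]$, and every other query leaves it uniform on one block, which leaks $\log\eta$ bits.

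The expected number of nonzero queries is $\mathsf D>0$. Hence $\rho^{(\mathsf{WIL})}=\log\eta$ and $\rho^{(\mathsf{MI})}=\frac{\mathsf D}{2}\log\eta$. The argument for (3) applies unchanged and gives $\mathsf U=2\rho^{(\mathsf{MI})}+2(k-1)$. ∎

## V. Constant-Rate $(K,2)$ Scheme 2

Scheme 2 of [6] is built on [13]. For two servers and binary files with $\beta=1$, it takes $\boldsymbol S\in\{0,1\}^K$ and sends

$$\boldsymbol Q_1=\boldsymbol S,\qquad \boldsymbol Q_2=\boldsymbol S\oplus\boldsymbol e_M,$$

up to the naming of the servers. A server that receives $\boldsymbol x$ returns $\sum_jx_jX^{(j)}$, even when $\boldsymbol x=\boldsymbol 0$. The rate is therefore $\frac12$.

The queries again form an edge in direction $M$. So (3) holds, and (2) holds with $\boldsymbol S_{-M}$ in place of $\boldsymbol S$. Server 1 learns nothing, and its query has entropy $\mathsf H(\boldsymbol S)$. For server 2, the counterpart of (1) is

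$$
\boldsymbol Q_2=\boldsymbol x\iff \boldsymbol S=\boldsymbol x\oplus\boldsymbol e_M. \tag{4}
$$

### A. Scheme 2 With a Bernoulli Strategy

Put $h_w=p^w(1-p)^{K-w}$ for $w\in[0:K]$, put $h_{-1}=h_{K+1}=0$, and define

$$g_w=\frac{(K-w)h_{w+1}+wh_{w-1}}{K}.$$

When $g_w>0$, let $M'_w$ take each of $K-w$ values with probability $h_{w+1}/(Kg_w)$ and each of $w$ further values with probability $h_{w-1}/(Kg_w)$.

**Theorem 4** ([6]). *Let $0\le p\le\frac12$, and let the entries of $\boldsymbol S$ be independent Bernoulli$(p)$ bits. Then Scheme 2 achieves rate $\frac12$ and*

$$
\begin{aligned}
\mathsf U_2&=K\mathsf H_{\mathrm b}(p)-\sum_{w=0}^K\binom Kw g_w\log g_w,\\
\Delta_2&=\sum_{w=0}^K w\binom Kw(g_w+h_w)\;=\;1+2(K-1)p,\\
\rho_2^{(\mathsf{MI})}&=\mathsf U_2/2-K\mathsf H_{\mathrm b}(p),\\
\rho_2^{(\mathsf{WIL})}&=\log K-\min_{w:\,g_w>0}\mathsf H(M'_w).
\end{aligned}
$$

*Proof:* Let $|\boldsymbol x|=w$. Server 1 receives $\boldsymbol x$ with probability $h_w$. By (4), $\Pr[M=m,\boldsymbol Q_2=\boldsymbol x]$ is $h_{w+1}/K$ if $x_m=0$, and $h_{w-1}/K$ if $x_m=1$. So server 2 receives $\boldsymbol x$ with probability $g_w$, and $M$ is then a relabeling of $M'_w$. This gives $\mathsf U_2$, the sum for $\Delta_2$, and the WIL. The remaining two formulas follow from (2) and (3). ∎

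The equality $\Delta_1=\Delta_2$ has a simple cause. The bits of $\boldsymbol S_{-M}$ are Bernoulli$(p)$ and independent of each other and of $M$. The two schemes therefore draw their edge from the same distribution and merely assign its ends to the servers differently.

### B. Scheme 2 With a Constant-Weight Strategy

**Theorem 5** ([6]). *Let $w\in[0:K]$, let $\boldsymbol S$ be uniform on the binary words of length $K$ and weight $w$, and put*

$$
y=\log\binom Kw+\log K-\frac{K-w}{K}\log(w+1)-\frac wK\log(K-w+1).
$$

*Then Scheme 2 achieves rate $\frac12$ and*

$$
\begin{gathered}
\mathsf U=\log\binom Kw+y,\qquad \Delta=1+2w\Bigl(1-\frac1K\Bigr),\\
\rho^{(\mathsf{MI})}=\frac12\Bigl(y-\log\binom Kw\Bigr),\qquad
\rho^{(\mathsf{WIL})}=\log K-\log\min\{w+1,\,K-w+1\}.
\end{gathered}
$$

*Proof:* With probability $(K-w)/K$, the query $\boldsymbol Q_2$ has weight $w+1$, and by (4) it leaves $M$ uniform on its $w+1$ ones. Otherwise it has weight $w-1$ and leaves $M$ uniform on its $K-w+1$ zeros. This gives the WIL, since for $w\in\{0,K\}$ the one case that occurs is the one attaining the minimum. It also gives $\mathsf I(M;\boldsymbol Q_2)=y-\log\binom Kw$, and hence the MI leakage. Now (3) gives $\mathsf U$, and (2) gives $\Delta$ because $\mathbb E|\boldsymbol S_{-M}|=w(1-1/K)$. ∎

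## VI. Comparison With Earlier Derivations

In [6] and [8], each query is specified by a congruence, and each server has its own query alphabet and distribution. Evaluating the definitions in that form means finding the law of $(M,\boldsymbol Q_l)$ for each $l$, summing over even and odd weights, and recombining the results. For decoding, [6] refers to [3]. Both [6] and [8] note that the conditional probability of a query equals that of the underlying strategy, and (1) is that observation with the server index removed.

Qian *et al.* [9] obtain a single query distribution by shifting the queries cyclically among the servers at random, a device also used in [6, Prop. 1]. Their MI formula [9, Eq. (41)] contains the same average of two adjacent weights that defines $f$. Time sharing changes the scheme, however. Each of the two servers then sees $\boldsymbol x$ with probability $f(|\boldsymbol x|,p)/2$, so the upload cost becomes $\mathsf U_1+2$.

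The proof in Section IV-A obtains a single description without changing the scheme. It never computes the inserted bit, forms no distribution for an individual server, and evaluates no binomial sum. It uses parity only to know that a word has one possible recipient. The one calculation left is $\Pr[\boldsymbol S=\boldsymbol x_{-m}]=a_{w-x_m}$, whose values already appear in the statement of the theorem.

The gain is one of economy, since the theorem is elementary by any route. We were not able to consult the appendices of [8]. The comparison above is therefore with the formulation in its main text, and not a line-by-line comparison with its proof.

## VII. Conclusion

For two replicated servers and a uniform file index, the performance of Scheme 1 with a Bernoulli strategy follows from one fact: a word is sent exactly when deleting the requested coordinate leaves the strategy. The same view of the queries handles partition Scheme 1 and Scheme 2. It also shows that the two Bernoulli schemes have the same access complexity, $1+2(K-1)p$. These are achievability statements, and no optimality is claimed.
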